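# Equilibrium Regularization in Algorithmic Targeting with Many Firms

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study firms that choose a Lasso penalty and then target one of two consumer segments on the basis of the estimates. Iyer and Ke (2023) argue that at least one of two firms chooses a positive penalty, provided that a pure equilibrium exists and the noise is sufficiently large. We allow any number of competitors and keep their requirement that neither the reach $\theta$ nor the segment size $\phi$ equals $1/2$. A symmetric equilibrium always exists, and a pure one exists if the noise is log-concave. If the prior on the segment effect is strictly unimodal, all firms penalize in every symmetric equilibrium, at every noise level. Without that condition, we bound the probability that the predictor is dropped in a symmetric equilibrium, and show that it tends to $\min\{|1-2\theta|,|1-2\phi|\}$ as a signal-to-noise index vanishes. For a duopoly with a strictly unimodal prior or sufficiently noisy data, we find the exact threshold above which every equilibrium involves a penalty. The large-noise conclusion for symmetric equilibria extends generically to any number of segments with independent, identically distributed effects.

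**Keywords:** *algorithmic competition, Lasso, model selection, oligopoly, targeting*

## 1 Introduction

A firm that automates its advertising must decide how strongly its algorithm should respond to the data. A flexible model follows every measured difference between consumer groups. A regularized model discounts those differences and ignores the small ones. Because rivals pursue the same consumers, this statistical choice is also a competitive one.

Iyer and Ke (2023) capture the issue in a game in which two firms choose Lasso penalties and then divide a fixed advertising reach between two segments. A monopolist chooses ordinary least squares (OLS). Their main result, Proposition 2, states that at least one duopolist chooses a positive penalty, apart from two knife-edge cases. It assumes that a pure equilibrium exists and that the noise exceeds an unspecified level. It does not say how large the penalty is.

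We strengthen this result in four ways, excluding the same knife-edge cases.

1. **Existence.** For any number of firms there is a symmetric equilibrium, and log-concave noise guarantees a pure one (Proposition 2).
2. **Every noise level.** With a strictly unimodal prior on the segment effect, all firms penalize in every symmetric equilibrium, however precise the data are (Proposition 3). Among priors with smooth densities, this condition cannot be weakened (Proposition 4).
3. **Magnitude.** Without the condition on the prior, we determine the probability of dropping the predictor in a symmetric equilibrium, up to an explicit error that does not depend on the number of firms (Proposition 5).
4. **Many predictors.** With any number of segments whose effects are i.i.d., and sufficiently noisy data, every symmetric equilibrium involves a penalty for generic segment sizes and reach (Proposition 6).

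The original statement also needs a qualification. If baseline profit is high relative to the noise, two firms can specialize in different segments and both use OLS. This can happen at arbitrarily large noise levels. Under either strict unimodality or an explicit noise condition, Proposition 3 identifies exactly when it does.

## 2 Related Research

The closest work is Iyer and Ke (2023), later published as Iyer and Ke (2024). Our comparisons and numbering refer to the February 2023 version; we have not checked the journal text. The model, the monopoly benchmark, and the idea of differentiating profit at a zero penalty are theirs. They also suggest studying more predictors. Eliaz and Spiegler (2019) earlier used a small-sample penalized regression to study incentives.

Other papers examine the bias-variance trade-off in different strategic settings. Feng et al. (2022) find that prediction contests favor lower bias. Dasaratha et al. (2025) show that sellers of models may omit covariates to differentiate themselves. In Wang et al. (2025), a platform chooses regularization while content creators compete. In Spiegler and Waizmann (2026), models are selected by predictive fit on data generated in equilibrium. These papers study games different from ours.

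Two tools come from statistical decision theory. The reflection argument in Lemma 3 is of the kind used by Chambers and Healy (2012) to locate posterior means under symmetric unimodal distributions. The single-crossing argument in Proposition 2 is the monotone likelihood ratio method of Karlin and Rubin (1956). Section 6 uses the random arrival rule of O'Neill (1982).

## 3 Model Setup

A unit mass of consumers consists of segment 1, of size $\phi\in(0,1)$, and segment 0. Each of $n\ge2$ firms targets a mass of exactly $\theta\in(0,1)$. Within a segment, targets are drawn uniformly and independently across firms. A consumer chooses uniformly among the firms that reach her.

We omit the firm index when possible. A sale in segment $x$ earns $\pi(x)=\alpha+\beta x$. The firm's analyst observes $y^x=\pi(x)+\varepsilon^x$ for $x=0,1$. The variables $\alpha\sim A$, $\beta\sim B$ and $\varepsilon^0,\varepsilon^1\sim G$ are independent within and across firms.

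The three distributions have densities, and their supports are $[\underline\alpha,\bar\alpha]$, $[-\bar\beta,\bar\beta]$ and $[-\bar\varepsilon,\bar\varepsilon]$. The densities $b$ of $B$ and $g$ of $G$ are even, and $\bar g=\sup g<\infty$. Full support and bounded $g$ are our regularity conventions. In Sections 4 and 5 we maintain the two assumptions of Iyer and Ke.

**Assumption 1.** *The density $\tilde g$ of $\varepsilon^1-\varepsilon^0$ is weakly decreasing on $[0,\infty)$.*

**Assumption 2.** $\underline\alpha>\bar\beta/2+\bar\varepsilon$.

Before the data arrive, each firm privately chooses $\lambda\ge0$. Its analyst minimizes $\sum_x(y^x-a-\gamma x)^2+\lambda|\gamma|$ over $(a,\gamma)$. With $d=y^1-y^0$ and $m=(y^0+y^1)/2$, the estimates are

$$\hat\beta=\operatorname{sign}(d)(|d|-\lambda)^+,\qquad \hat\pi(1)=m+\hat\beta/2,\qquad \hat\pi(0)=m-\hat\beta/2.$$

Assumption 2 gives $0<m<2\alpha$. The variable $d$ is symmetric, independent of $\alpha$, and has density at most $\bar g$. Every $\lambda\ge L:=\bar\beta+2\bar\varepsilon$ gives $\hat\beta=0$, so we restrict penalties to $[0,L]$.

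The firm then targets a mass $k$ in segment 1 and $\theta-k$ in segment 0. Feasibility means $k\in[\underline k,\underline k+D]$, where

$$\underline k=\max\{0,\theta+\phi-1\},\qquad D=\min\{\theta,1-\theta,\phi,1-\phi\}\le\tfrac12.$$

The firm *favors* segment 1 if $k=\underline k+D$ and segment 0 if $k=\underline k$. Let $p_j=(\mathrm E k_j-\underline k)/D$.

An *equilibrium* consists of a lottery over penalties and a targeting rule for each firm, with two properties. First, after any penalty, targeting maximizes estimated profit given the rivals' strategies, with ties broken independently of the data. Second, each penalty used maximizes true expected profit given this targeting rule. The equilibrium is *pure* if penalties are deterministic.

Firm $j$ *penalizes* if $\Pr(\lambda_j>0)>0$. It is *active* if $0<p_j<1$ and *passive* otherwise. We write $\delta_j=\Pr(\hat\beta_j=0)$ for the probability that it drops the predictor. Finally, define

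$$\kappa=\min\{|1-2\theta|,|1-2\phi|\},\qquad \zeta=\bar\beta\,\bar g\,\frac{\mathrm E\alpha}{\underline\alpha}.$$

The number $\zeta$ is a signal-to-noise index. It tends to zero if the noise is scaled up while $\mathrm E\alpha/\underline\alpha$ stays bounded, as happens when $A$ is shifted or rescaled to maintain Assumption 2. Since $\bar g\ge1/(2\bar\varepsilon)>1/(2\underline\alpha)$,

$$\bar\beta/\underline\alpha<2\zeta.\tag{1}$$

## 4 Monopoly Benchmark

A monopolist follows the sign of $\hat\beta$. By symmetry, $\mathrm E[\beta\mathbf 1\{|d|\le\lambda\}]=0$, so tie-breaking does not affect profit. Profit equals a constant plus $DV_1(\lambda)$, where $V_1(\lambda)=\mathrm E[\beta\mathbf 1\{d>\lambda\}]$. Iyer and Ke show that zero is optimal. We also need uniqueness.

**Proposition 1.** *The unique maximizer of $V_1$ is $\lambda=0$.*

*Proof.* The function $\tilde g(u)=\int g(v)g(v+u)\,dv$ is continuous. By Cauchy–Schwarz, $\tilde g(u)<\tilde g(0)$ for $u\ne0$, since equality would make $g$ periodic. Now

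$$V_1'(\lambda)=-\int_0^{\bar\beta}v\,[\tilde g(\lambda-v)-\tilde g(\lambda+v)]\,dB(v).$$

The bracket is nonnegative by Assumption 1. For $0<\lambda<\bar\beta$, it is positive for $v$ near $\lambda$. Hence $V_1'\le0$ on $[0,L]$, with strict inequality on $(0,\bar\beta)$. ∎

A monopolist cares only about which segment is better. Even a weak signal is therefore worth following.

## 5 Competitive Targeting

### 5.1 Targeting Decision

Rival $i$ reaches a given consumer in segment $x$ with probability $q_x(p_i)$, where

$$q_1(p)=\frac{\underline k+Dp}{\phi},\qquad q_0(p)=\frac{\theta-\underline k-Dp}{1-\phi}.$$

If $M$ rivals reach a consumer targeted by firm $j$, it wins her with probability $1/(1+M)=\int_0^1(1-u)^Mdu$. Its expected share is therefore

$$w_x=\int_0^1\prod_{i\ne j}\bigl(1-uq_x(p_i)\bigr)\,du\in[1/n,1].$$

The ratio $r_j=w_0/w_1$ is continuous and strictly increasing in each rival's $p_i$. Let $R(p)$ be its value when all rivals play $p$. Both segments are equally covered at $p^\circ=(\theta\phi-\underline k)/D$.

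**Lemma 1.** *We have $0<p^\circ<1$, $|1-2p^\circ|=\kappa$, $R(p^\circ)=1$, and*

$$|R(p)-1|\ge2D|p-p^\circ|.$$

*Proof.* When $D$ equals $\theta$, $\phi$, $1-\theta$ or $1-\phi$, the value of $p^\circ$ is respectively $\phi$, $\theta$, $1-\phi$ or $1-\theta$. This gives the first two claims. The third holds because $q_0(p^\circ)=q_1(p^\circ)=\theta$.

If all rivals have coverage $q$, the share is $w(q)=\frac1n\sum_{i=0}^{n-1}(1-q)^i$. For $0\le v\le v'$ and $i\ge2$, we have $v^i(1+v')\le v'^i(1+v)$. Sum over $2\le i<n$ and add $(1+v)(1+v')$ to both sides. With $v=1-q$ and $v'=1-q'$, this gives

$$\frac{w(q)}{w(q')}\le\frac{2-q}{2-q'}\le1-\frac{q-q'}2\qquad(q\ge q').\tag{2}$$

Consequently,

$$|R-1|\ge1-\min\{R,1/R\}\ge\frac{|q_1-q_0|}{2}=\frac{D|p-p^\circ|}{2\phi(1-\phi)}\ge2D|p-p^\circ|.\qquad∎$$

Consider a firm facing the ratio $r$. Call segment 1 *crowded* if $r>1$, and segment 0 crowded if $r<1$. Let $s=1$ if $r\ge1$ and $s=-1$ otherwise, and put

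$$t=|r-1|,\qquad X=s\beta-t\alpha,\qquad \xi=s(\varepsilon^1-r\varepsilon^0),\qquad Z=X+\xi.$$

Here $X$ measures the true gain from favoring the crowded segment, and $Z$ is its OLS estimate. Define $V_r(z)=\mathrm E[X\mathbf 1\{Z>z\}]$, which agrees with Section 4 at $r=1$.

**Lemma 2.** *Let $z=(1+r)\lambda/2$. If $r\ne1$, the firm almost surely favors the crowded segment when $Z>z$ and the other segment otherwise. For every $r$, expected profit equals $Dw_1V_r(z)$ plus a term independent of $\lambda$.*

*Proof.* Estimated profit is linear in $k$, with slope $w_1(\hat\pi(1)-r\hat\pi(0))$. We have

$$s(\hat\pi(1)-r\hat\pi(0))=\tfrac{1+r}2s\hat\beta-tm,\qquad Z=\tfrac{1+r}2sd-tm.$$

If $r\ne1$, then $tm>0$, so the first expression is positive exactly when

$$sd>\lambda+\frac{2tm}{1+r}.\tag{3}$$

This is the event $Z>z$, and ties have probability zero. Switching to the crowded segment changes true profit by $Dw_1X$. If $r=1$, the firm faces the monopoly problem scaled by $w_1$. ∎

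### 5.2 Model Selection

The noise $\xi$ is independent of $X$. Its density $f$ is even and continuous, and its support is $[-(1+r)\bar\varepsilon,(1+r)\bar\varepsilon]$. Thus

$$V_r'(z)=-H(z),\qquad H(z):=\mathrm E[Xf(z-X)].$$

The top of the support of $Z$ is $\bar\beta-t\underline\alpha+(1+r)\bar\varepsilon$. It is positive exactly when $\bar\varepsilon$ exceeds

$$e(r):=\frac{|r-1|\underline\alpha-\bar\beta}{1+r}.$$

Some results use strict unimodality of the prior:

**Condition (U).** *The density $b$ is strictly decreasing on $(0,\bar\beta)$.*

**Lemma 3.** *Suppose a firm uses an optimal lottery over penalties against $r$, with resulting $p$ and $\delta$.*

*(i) If $r=1$, then $\lambda=0$ and $p=1/2$. If $r>1$, then $p\le1/2$. If $r<1$, then $p\ge1/2$.*

*(ii) If the firm is active, then $t<\bar\beta/\underline\alpha<2\zeta$ and $0\le|1-2p|-\delta<8\zeta$.*

*(iii) If $\bar\varepsilon\le e(r)$, every penalty is optimal and makes the firm passive. If $\bar\varepsilon>e(r)$, a zero penalty makes it active.*

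*(iv) If (U) holds, $r\ne1$ and $\bar\varepsilon>e(r)$, then a zero penalty is not optimal.*

*Proof.* (i) The case $r=1$ follows from Proposition 1. Otherwise, let $P$ be the probability of favoring the crowded segment. By (3),

$$P\le\Pr(sd>\lambda)=(1-\delta)/2\le1/2.$$

(ii) The claim is immediate if $r=1$, so let $r\ne1$. If $t\underline\alpha\ge\bar\beta$, then $X<0$ almost surely. Any penalty with $\Pr(Z>z)>0$ then gives $V_r(z)<0$, whereas $\lambda=L$ gives zero. So the firm would be passive. Together with (1), this proves the bounds on $t$.

Next, $|1-2p|=1-2P$. By (3) and $m<2\alpha$,

$$0\le1-2P-\delta\le2\Pr(\lambda<sd\le\lambda+4t\alpha)\le8t\bar g\,\mathrm E\alpha<8\zeta.$$

(iii) If $\bar\varepsilon\le e(r)$, then $r\ne1$ and $Z\le0$ almost surely. No penalty leads the firm to favor the crowded segment. If $\bar\varepsilon>e(r)$, then $0<\Pr(Z>0)\le1/2$.

(iv) Conditional on $t\alpha=c$, the variable $-X$ has density $u\mapsto b(c-u)$. Since $f$ is even,

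$$V_r'(0)=\mathrm E[J(t\alpha)],\qquad J(c)=\int_0^\infty uf(u)\,[b(c-u)-b(c+u)]\,du.\tag{4}$$

For $c,u>0$, we have $|c-u|<c+u$. Under (U), the bracket is therefore nonnegative almost everywhere, and positive when $0<|c-u|<\bar\beta$. If $c<\bar\beta+(1+r)\bar\varepsilon$, this open set of values of $u$ meets $(0,(1+r)\bar\varepsilon)$, so $J(c)>0$. Because $\bar\varepsilon>e(r)$, such values of $t\alpha$ have positive probability. Hence $V_r'(0)>0$. ∎

We next settle existence. Iyer and Ke leave conditions for a pure equilibrium open and invoke Nash's theorem for a mixed one. We prove both directly, because penalties form a continuum and the targeting rule itself depends on conjectures about rivals.

**Proposition 2.** *For every $n\ge2$, there is a symmetric equilibrium that uses at most two penalties. If $g$ is log-concave, there is a pure symmetric equilibrium.*

*Proof.* The pair $(X,\xi)$ has the same law as $(\beta-t\alpha,\varepsilon^1-r\varepsilon^0)$, and $Z$ has no atoms. By dominated convergence, $V_r(z)$ and $\Pr(Z>z)$ are jointly continuous in $(r,z)$. The set $\Lambda(r)\subset[0,L]$ of optimal penalties is therefore nonempty and has a closed graph.

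Let $\Gamma(p)$ be the set of probabilities of favoring segment 1 generated by $\Lambda(R(p))$. This probability is $\Pr(Z>z)$ when $r>1$ and $1-\Pr(Z>z)$ when $r<1$. At $r=1$, we have $\Lambda(1)=\{0\}$ and both formulas give $1/2$. Thus $\Gamma$ has a closed graph.

Kakutani's theorem gives $p\in\operatorname{conv}\Gamma(p)$. Since $p$ is a scalar, it is generated by a lottery over at most two optimal penalties. This is a symmetric equilibrium.

Now let $g$ be log-concave. Convolution preserves log-concavity (Prékopa 1973), so $f$ is log-concave. Let $h(z)=\mathrm Ef(z-X)$ and let $X'$ be an independent copy of $X$. For $z<z'$,

$$\begin{aligned}&H(z')h(z)-H(z)h(z')\\&\quad=\tfrac12\mathrm E\bigl[(X-X')\{f(z'-X)f(z-X')-f(z-X)f(z'-X')\}\bigr]\ge0.\end{aligned}\tag{5}$$

Indeed, when $X>X'$, the points $z'-X$ and $z-X'$ lie between $z-X$ and $z'-X'$ and have the same sum. Log-concavity then makes the expression in braces nonnegative. The case $X<X'$ is symmetric.

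If $H(z)>0$, then $h(z)>0$, and (5) gives $H(z')\ge0$ for all $z'>z$. So $V_r$ is quasi-concave and $\Lambda(r)$ is an interval. Its continuous image $\Gamma(p)$ is also an interval. The fixed point is therefore generated by a single penalty. ∎

### 5.3 Main Result

As an alternative to (U), we use an explicit noise condition that does not restrict the shape of $B$:

**Condition (N).** $6\zeta\le D\min\{\kappa,1-\kappa\}$.

Write $e_0=e(R(0))$ and $e_1=e(R(1))$. Both are explicit functions of the primitives.

**Proposition 3.** *Let $n\ge2$, $\theta\ne1/2$ and $\phi\ne1/2$. Suppose that (U) or (N) holds.*

*(a) In every symmetric equilibrium, all firms penalize. Under (U), $\lambda>0$ with probability one.*

*(b) If $\bar\varepsilon>\max\{e_0,e_1\}$, then in every equilibrium at least one firm penalizes.*

*(c) For $n=2$, every equilibrium has a firm that penalizes if and only if $\bar\varepsilon>\min\{e_0,e_1\}$.*

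*If instead $\theta=1/2$ or $\phi=1/2$, then OLS is the only symmetric equilibrium, with or without (U) and (N).*

*Proof.* **Step 1: symmetric equilibria.** In a symmetric equilibrium, $r=R(p)$. Lemmas 1 and 3(i) leave three possibilities:

- $r>1$ and $p^\circ<p\le1/2$;
- $r<1$ and $1/2\le p<p^\circ$;
- $r=1$, $p=p^\circ=1/2$ and $\lambda=0$.

If $\kappa=0$, then $p^\circ=1/2$. Only the third case is possible, and it is an equilibrium. This proves the final statement.

From now on let $\kappa>0$. The third case is then impossible. Hence in every symmetric equilibrium all firms are active, and

$$r\ne1,\qquad|1-2p|<\kappa.\tag{6}$$

**Step 2: if all firms use OLS in equilibrium, some firm is passive.** Suppose that all are active.

Under (U), Lemma 3(iii) and (iv) force $r_j=1$ for every $j$. Then every $p_j=1/2$, so $R(1/2)=1$. This contradicts $\kappa>0$.

Under (N), each $\delta_j=0$, so Lemma 3(ii) gives

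$$|1-2p_j|<8\zeta\le4\zeta/D\le\kappa-2\zeta/D.$$

Since $|1-2p^\circ|=\kappa$, all the $p_j$ lie on the same side of $p^\circ$, at distance greater than $\zeta/D$. Monotonicity of $r_j$ and Lemma 1 give $|r_j-1|>2\zeta$. This contradicts Lemma 3(ii).

**Step 3: parts (a) and (b).** By Steps 1 and 2, OLS is not a symmetric equilibrium. Under (U), activity, (6), and Lemma 3(iii) and (iv) show that zero is not even a best response in a symmetric equilibrium. This proves (a).

Suppose all firms use OLS in some equilibrium. By Step 2, some firm $j$ is passive, so $\bar\varepsilon\le e(r_j)$ by Lemma 3(iii). Now

$$e(r)=\frac{2\underline\alpha-\bar\beta}{1+r}-\underline\alpha\quad(r\le1),\qquad e(r)=\underline\alpha-\frac{2\underline\alpha+\bar\beta}{1+r}\quad(r\ge1).$$

Thus $e$ decreases up to $r=1$ and increases thereafter. Since $R(0)\le r_j\le R(1)$, we obtain $\bar\varepsilon\le\max\{e_0,e_1\}$. This proves (b).

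**Step 4: part (c).** Suppose both duopolists use OLS. By Step 2, one of them, say firm $i$, is passive. Its rival $j$ faces $R(0)$ or $R(1)$, so Lemma 1 gives

$$|r_j-1|\ge2D\min\{p^\circ,1-p^\circ\}=D(1-\kappa)>0.\tag{7}$$

Under (U), firm $j$ is passive by Lemma 3(iii) and (iv). Under (N), the right side of (7) is at least $6\zeta$, so firm $j$ is passive by Lemma 3(ii). Lemma 3(i) then gives $\{p_1,p_2\}=\{0,1\}$. The two ratios are $R(0)$ and $R(1)$, and Lemma 3(iii) yields $\bar\varepsilon\le\min\{e_0,e_1\}$.

Conversely, suppose $\bar\varepsilon\le\min\{e_0,e_1\}$ and take $(p_1,p_2)=(1,0)$. By Lemma 3(iii), OLS is optimal for each firm, and each always favors the segment that its rival does not. This is an equilibrium. ∎

The intuition for (a) is that competition changes the question the data must answer. A competitor needs to know whether the crowded segment is better by more than the congestion cost $t\alpha$. Under (U), an estimate that just clears this hurdle is more likely to overstate the advantage than to understate it. Acting on such an estimate loses money on average, and a small penalty screens it out. This reasoning applies at every noise level.

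The hypothesis of (b) holds whenever $\bar\varepsilon\ge\underline\alpha(n-1)/(n+1)$, because $r\in[1/n,n]$.

Part (c) makes the noise requirement of Iyer and Ke exact. For example, let $n=2$ and $\theta=\phi=1/4$. Then $R(0)=5/6$, $R(1)=2$, and the threshold is $(\underline\alpha-6\bar\beta)/11$. The last paragraph of the proof uses neither (U) nor (N). So for *every* $\bar\varepsilon$, an equilibrium in which both firms use OLS exists when $\underline\alpha\ge11\bar\varepsilon+6\bar\beta$.

Large $\bar\varepsilon$ and Assumption 2 are therefore not enough for the conclusion of their Proposition 2. Their proof needs the event written there as $\underline\alpha\le F\le\bar\alpha$ to have positive probability, and in this equilibrium it does not.

### 5.4 Symmetric Equilibrium

We first show that (U) is the right condition for a result that holds at every noise level.

**Proposition 4.** *Suppose $b$ is weakly increasing on a nonempty open interval $I\subset(0,\bar\beta)$. For every $n\ge2$, there are $\theta=\phi<1/2$ and uniform distributions $A$ and $G$, satisfying Assumptions 1 and 2, for which OLS is a symmetric equilibrium.*

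*Proof.* Fix $c\in I$ and let $\hat p=1-B(c)\in(0,1/2)$. For $\theta=\phi<\hat p$, we have $p^\circ=\theta$ and $R(\hat p)>1$. Moreover, $R(\hat p)\to1$ as $\theta\uparrow\hat p$. Choose $\theta$ so that $\alpha_0:=c/(R(\hat p)-1)>\bar\beta$. Let $A$ be uniform on $[\alpha_0-\eta,\alpha_0+\eta]$ and $G$ uniform on $[-\eta,\eta]$. Both assumptions hold for small $\eta$.

For $p>\theta$, consider the continuous function $\Pr(Z>0)-p$, evaluated at $r=R(p)$. As $\eta\to0$, it converges pointwise to

$$1-B\bigl((R(p)-1)\alpha_0\bigr)-p.$$

This limit is strictly decreasing and vanishes at $\hat p$. So for small $\eta$ the original function has a zero $p_\eta$, with $p_\eta\to\hat p$. It remains to show that OLS is optimal against $R(p_\eta)$.

For small $\eta$, we have $t\alpha\pm u\in I$ for all $\alpha$ in the support of $A$ and all $0\le u\le(1+r)\eta$. Then (4) gives $H(0)\ge0$. Also $h(0)>0$, since $f(0)>0$ and zero lies in the support of $X$. The uniform density is log-concave, so (5) gives $H(z)\ge0$ for all $z\ge0$. Thus $V_r$ is maximized at zero. ∎

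A density that is continuously differentiable on $(0,\bar\beta)$ and violates (U) is weakly increasing on some interval. Among such densities, (U) is therefore necessary and sufficient for the conclusion of Proposition 3(a) to hold for all admissible $A$, $G$, $\theta$ and $\phi$.

The next result measures how much simplification competition produces. It does not use (U).

**Proposition 5.** *Let $\theta\ne1/2$ and $\phi\ne1/2$.*

*(a) For every $n\ge2$, every symmetric equilibrium satisfies*

$$\kappa-6\zeta/D<\delta<\kappa.$$

*(b) Let $n=2$ and assume (N). A pure equilibrium exists. In every equilibrium, either $\{p_1,p_2\}=\{0,1\}$, or both firms penalize and $|\delta_j-\kappa|<6\zeta/D$ for $j=1,2$.*

*Proof.* (a) Lemma 3(ii) and (6) give $\delta\le|1-2p|<\kappa$. Lemmas 1 and 3(ii) give $|p-p^\circ|<\zeta/D$. Hence

$$\delta>|1-2p|-8\zeta>\kappa-2\zeta/D-8\zeta\ge\kappa-6\zeta/D.$$

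(b) Against a passive rival, (7), (N) and (1) give $t>\bar\beta/\underline\alpha$. Then $X<0$, the penalty $L$ is optimal, and every best response is passive. So $\lambda_1=\lambda_2=L$ with $(p_1,p_2)=(1,0)$ is an equilibrium. By Lemma 3(i), every equilibrium with a passive firm has $\{p_1,p_2\}=\{0,1\}$.

If both firms are active, Lemmas 1 and 3(ii), applied to the rival of firm $j$, give $|p_j-p^\circ|<\zeta/D$. Lemma 3(ii), applied to firm $j$, then gives $\kappa-6\zeta/D<\delta_j<\kappa+2\zeta/D$. The lower bound is nonnegative by (N), so both firms penalize. ∎

When the data say little about profitability, firms mainly try to avoid one another, which requires nearly equal coverage of the two segments. OLS instead favors each segment about half the time. Dropping the predictor sends the firm to the less crowded segment, and doing so with probability $\kappa$ restores the balance.

This also determines the size of the penalty. Scale a fixed noise distribution by $\sigma\to\infty$, maintaining Assumption 2 with $\mathrm E\alpha/\underline\alpha$ bounded. Let $\tilde G_1$ be the distribution function of the unscaled noise difference. Then $d/\sigma$ converges in law to $\tilde G_1$, and $\delta\to\kappa$. Along any sequence of pure symmetric equilibria,

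$$\lambda^*/\sigma\longrightarrow\tilde G_1^{-1}\bigl((1+\kappa)/2\bigr).$$

The limit depends neither on the priors nor on the number of competitors.

## 6 Many Segments

Now let there be $S\ge2$ segments, with positive sizes $\phi_1,\dots,\phi_S$. Profit per sale is $\pi_x=\alpha+\beta_x$, and the data are $y_x=\pi_x+\varepsilon_x$. The variables $\alpha\sim A$, $\beta_x\sim B$ and $\varepsilon_x\sim G$ are all independent. Unlike Section 3, this specification has no baseline segment. We replace Assumptions 1 and 2 by $\underline\alpha>\bar\beta+\bar\varepsilon$, so (1) still holds. The analyst minimizes

$$\sum_x(y_x-a-\gamma_x)^2+\lambda\sum_x|\gamma_x|$$

and reports the fitted values $\hat\pi_x=a+\gamma_x$.

In a symmetric equilibrium, let $q_x=\mathrm Ek_x/\phi_x$ be the coverage of segment $x$, and let $w_x=w(q_x)$. A firm fills segments in decreasing order of $w_x\hat\pi_x$ until its reach is exhausted. Ties follow a priority order drawn independently of the data. Let $\delta$ now denote the probability that at least two segments receive the same fitted value. Under OLS, $\delta=0$.

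Suppose segments were filled in uniformly random order, and let $M_x$ be the total size of those preceding $x$. Define

$$q_x^0=\frac{\mathrm E\min\{\phi_x,(\theta-M_x)^+\}}{\phi_x},\qquad \Delta=\max_x|q_x^0-\theta|.$$

The numerator is the award under O'Neill's random arrival rule. Thus $\Delta$ measures how far that rule is from proportional division. For $S=2$, we have $\Delta=0$ exactly when $\kappa=0$.

**Proposition 6.** *Consider the model of this section, with $n\ge2$ and $S\ge2$.*

*(a) A symmetric equilibrium, possibly mixed, exists. Every symmetric equilibrium satisfies*

$$\delta\ge\Delta-\frac{6S^2\zeta}{(1-\theta)\min_x\phi_x}.$$

*In particular, all firms penalize whenever the right side is positive.*

*(b) If $g$ is log-concave, OLS is optimal for a monopolist. If also $\Delta=0$, OLS is a symmetric equilibrium.*

*(c) Unless every $\phi_x$ is a multiple of $1/S!$, we have $\Delta>0$ for all but finitely many $\theta$.*

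*Proof.* **Step 1: the fitted values.** The optimality conditions say that the residuals $u_x=y_x-\hat\pi_x$ sum to zero, and that $u_x$ equals $y_x-a$ clipped to $[-\lambda/2,\lambda/2]$. The vector $u$ is the Euclidean projection of $y$ onto $\{u:\sum_xu_x=0,\ |u_x|\le\lambda/2\}$. We use the following consequences.

- The vector $\hat\pi$ is continuous in $(y,\lambda)$. It commutes with permuting segments and with adding a common constant to $y$.
- Fitted values are weakly ordered as the $y_x$ are. They lie in $[\min_xy_x,\max_xy_x]\subset(0,2\alpha)$.
- At each $(y,\lambda)$, the vector $\hat\pi$ equals one of finitely many linear functions of $(y,\lambda)$, one for each clipping pattern.
- All fitted values coincide when $\lambda\ge L':=4(\bar\beta+\bar\varepsilon)$.
- If the fitted values are distinct, at most one residual is unclipped. Since residuals sum to zero, every $u_x$ then lies in $\{0,\pm\lambda/2\}$.

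**Step 2: existence.** If $w_x\ne w_{x'}$, the tie $w_x\hat\pi_x=w_{x'}\hat\pi_{x'}$ has probability zero. Indeed, given the other random variables, it holds for only one value of $\alpha$. So almost surely ties involve equal shares and equal fitted values. By exchangeability, $\mathrm E[\pi_x-\pi_{x'}\mid\hat\pi]=0$ on the event $\hat\pi_x=\hat\pi_{x'}$. Expected profit therefore does not depend on the priority order.

Take $(w^i,\lambda^i)\to(w,\lambda)$, with arbitrary priority orders $\rho^i$. Pass to a subsequence on which the ranking of segments by $w^i$, with ties broken by $\rho^i$, is a fixed order $\rho$. We claim that the allocations converge almost surely to the allocation for $(w,\lambda,\rho)$.

Strict comparisons persist by continuity. It remains to consider a pair with $w_x=w_{x'}$ and $\hat\pi_x=\hat\pi_{x'}$. This event is null if $\lambda=0$. If $\lambda>0$, consider the finitely many linear functions representing $\hat\pi_x-\hat\pi_{x'}$. Each one that is not identically zero is almost surely nonzero at $(y,\lambda)$. By continuity, the difference must then remain zero at $\lambda^i$ for large $i$. The pair is consequently ranked by $\rho$, which proves the claim.

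By bounded convergence, expected profit is continuous in $(w,\lambda)$. Moreover, the set of coverage vectors generated by optimal penalties in $[0,L']$ and arbitrary priority orders is nonempty and has a closed graph in $q\in[0,1]^S$. Kakutani's theorem, applied to its convex hull, gives a symmetric equilibrium.

**Step 3: coverage is nearly proportional.** Fix a symmetric equilibrium. Put

$$\omega=\frac{w}{\max_xw_x},\qquad t=1-\min_x\omega_x,\qquad C=\frac1{(1-\theta)\min_x\phi_x}.$$

Let $W$ be the maximum of $\omega\cdot k$ over feasible allocations. In units of $\max_xw_x$, deviating to $\lambda=L'$ earns $W\mathrm E\alpha$, because the resulting allocation attains $W$ and does not depend on the data. Equilibrium profit is at most $\mathrm E[\alpha\,\omega\cdot k]+\theta\bar\beta$. Therefore

$$\underline\alpha\,(W-\omega\cdot\mathrm Ek)\le\mathrm E[\alpha(W-\omega\cdot k)]\le\theta\bar\beta.$$

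Since $\sum_x\phi_xq_x=\theta$, we have $\max_xq_x\ge\theta\ge\min_xq_x$. Starting from $\mathrm Ek$, it is therefore feasible to move mass $\theta/C$ from the most covered segment to the least covered one. Hence $W-\omega\cdot\mathrm Ek\ge t\theta/C$. Using (2) and (1), we obtain

$$t\le C\bar\beta/\underline\alpha,\qquad|q_x-\theta|\le2t\le4C\zeta.\tag{8}$$

**Step 4: without pooling, the order is nearly random.** Suppose the fitted values are distinct, but the firm does not fill segments in the order of $y$. Then some pair has $\hat\pi_x>\hat\pi_{x'}$ and $\omega_x\hat\pi_x\le\omega_{x'}\hat\pi_{x'}$. It follows that

$$0<\hat\pi_x-\hat\pi_{x'}\le t\hat\pi_x\le2t\alpha.$$

By Step 1, $u_x-u_{x'}\in\{0,\lambda/2,\lambda\}$. So $y_x-y_{x'}$ lies in one of three intervals of length $2t\alpha$. This difference is independent of $(\alpha,\lambda)$ and has density at most $\bar g$. Summing over ordered pairs, the event has probability at most

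$$6S(S-1)t\bar g\,\mathrm E\alpha\le6S(S-1)C\zeta.$$

The order of $y$ is uniformly random, so $|q_x-q_x^0|\le\delta+6S(S-1)C\zeta$. With (8), this gives $\Delta\le\delta+6S^2C\zeta$ and proves (a).

**Step 5: parts (b) and (c).** We have $\mathrm E[\beta_x\mid y,\alpha]=\mu(y_x-\alpha)$, where $\mu(v)=\mathrm E[\beta\mid\beta+\varepsilon=v]$. For log-concave $g$, inequality (5), with $(\beta,g)$ in place of $(X,f)$, shows that $\mu$ is weakly increasing. Hence the posterior means $\mathrm E[\pi_x\mid y]$ are weakly ordered as the $y_x$ are. OLS thus implements a monopolist's best allocation given the data.

If $\Delta=0$ and all firms rank segments by $y$, coverage is $\theta$ in every segment. Shares are then equal and each firm faces the monopoly problem. This proves (b).

Finally, $\phi_xq_x^0$ is piecewise linear in $\theta$, with slopes that are multiples of $1/S!$. If $\phi_x$ is not such a multiple, then $\phi_x(q_x^0-\theta)$ has nonzero slope on each of its finitely many pieces. It therefore has finitely many zeros, which proves (c). ∎

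The two exceptions of Iyer and Ke thus have a common source. They are the cases in which filling segments in random order happens to cover all consumers equally.

## 7 Summary and Discussion

Outside the two knife-edge cases, competition in the two-segment model favors a penalty for two reasons. Under a strictly unimodal prior, estimates that barely justify entering the crowded segment are too optimistic. This makes every firm penalize in every symmetric equilibrium, at any noise level. With very noisy data, OLS also spreads advertising unevenly across consumers. Firms in a symmetric equilibrium correct the imbalance by dropping the predictor with probability close to $\kappa$. This second force persists generically with many segments.

Several questions remain open. We have not shown that the symmetric equilibrium is unique in general, or that its penalty increases with the number of firms. For three or more firms, our condition for a penalty in every equilibrium is sufficient, and we do not claim that it is necessary. With many segments, our conclusion that firms penalize covers only symmetric equilibria and sufficiently noisy data.
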